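\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bt}{\pmb\theta}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\const}{\operatorname{const}}
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{A Short Convergence Proof for Simulated Annealing in Approximate Bayes Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theorem of Albert, K\"unsch and Scheidegger concerns Metropolis kernels for likelihood-free inference whose tolerance tends to zero.
Their proof shows that the product of the rescaled kernels carries every absolutely continuous initial distribution to a limit whose parameter marginal is the posterior.
We give a short and self-contained proof of this result, under weaker assumptions.
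Instead of following the moving equilibrium, we observe that the limit itself satisfies detailed balance up to an error that is negligible compared to the mixing rate.
We also point out that the product of the rescaled kernels does not give the rescaled distribution of the algorithm, for which the theorem is worded.
For the latter the statement is false at the critical cooling rate, and we determine exactly the schedules for which it is true.
\end{abstract}

\section{Introduction}

Given a prior $f(\bt)$, a likelihood $f(\x|\bt)$ and data $\y\in\mathbb R^n$, Bayesian inference asks for the {\em posterior}
$$
f_{post}(\bt|\y)\propto f(\y|\bt)f(\bt)\,.
$$
{\em Approximate Bayes Computations} (ABC) approach it by simulating outputs $\x$ and favoring those within a {\em tolerance} $\epsilon$ of the data.
Marjoram et al.\ \cite{marjoram} built this comparison into a Markov chain.
Albert, K\"unsch and Scheidegger \cite{aks} lowered the tolerance while the chain runs, as one lowers the temperature in Simulated Annealing.
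Their main theorem, Theorem 2.1 of \cite{aks}, asserts convergence in total variation, after a rescaling of the outputs, whenever $\epsilon_k\searrow0$ and
\begin{equation}\label{power}
\epsilon_k\geq\const k^{-\alpha/n}\,,
\end{equation}
where the positive constant is arbitrary and $\alpha$ is the exponent of the distance on the output space.

Later papers on the method \cite{albert15,albert25} refer to \cite{aks} for this theorem, and the original proof is the only one we know.
It invokes a limit theorem for inhomogeneous Markov chains from \cite{foellmer} and checks three hypotheses: the rescaled equilibria converge, the product of the Dobrushin coefficients vanishes, and the distances between consecutive equilibria are summable.
The last of these is obtained by differentiating the likelihood and the normalizing constant.

Our proof keeps the rescaling and the lower bound on the transition density from \cite{aks}, and replaces the whole analysis of the equilibria by one cancellation.
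A step of the rescaled chain contracts distances at a rate of order $\epsilon^{n/\alpha}$, whereas it moves the limit distribution by only $o(\epsilon^{n/\alpha})$.
No limit theorem for Markov chains is used, and the equilibria at positive tolerance never appear.
As a by-product, the likelihood need not be differentiable, the schedule need not be monotone, and the initial distribution need not have a density.

The contraction argument is Doeblin's, and its combination with a one-step error is standard in the perturbation theory of Markov chains (see, e.g., \cite{mitrophanov}).
The closest work treats chains that move more and more rarely.
Bena\"im et al.\ \cite[Sect.~3.4]{bbc} apply Doeblin's argument to such a chain when all kernels share an invariant distribution.
Bouguet and Cloez \cite[Theorem~2.4]{bc} allow errors of smaller order than the jump probabilities, on a finite state space.
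We use neither result, but our proof rests on recognizing the same structure in the kernels of \cite{aks}.

The statement of the theorem needs a caveat.
In \cite{aks} it is worded for the rescaled distribution of the algorithm, but the limit derived in the proof is that of the product of the rescaled kernels.
These differ, because the scale changes between steps.
For the product we prove the theorem in full, including equality in (\ref{power}).
For the distribution of the algorithm it cannot be proved as worded, since it is false in the case of equality.
There we replace (\ref{power}) by a necessary and sufficient condition.

Subsect.~\ref{SectBasic} fixes the notation, and Subsect.~\ref{SectProof} contains the entire new proof.
The remainder concerns the caveat: Subsect.~\ref{SectScale} gives the corrected condition and Sect.~\ref{SectToys} two explicit counterexamples.
Sect.~\ref{SectConclusions} concludes.

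\section{Convergence of annealed ABC}

\subsection{Setting and basic idea}\label{SectBasic}

We follow the notation of \cite{aks}.
States are pairs $\z=(\bt,\x)\in\Theta\times\mathbb R^n$, the data are placed at $\y=\zero$, and
$$
\rho(\x)=\frac1\alpha\sum_{i=1}^n|x_i|^\alpha\,,\qquad\alpha>0\,.
$$
Let $k(\bt,\bt')$ be a symmetric transition density on $\Theta$.
The Metropolis kernel $P_\epsilon$ moves from $\z$ to $\z'$ with density
\begin{equation}\label{q}
q_\epsilon(\z,\z')=k(\bt,\bt')f(\x'|\bt')
\min\left(1,\frac{f(\bt')e^{-\rho(\x')/\epsilon}}{f(\bt)e^{-\rho(\x)/\epsilon}}\right)
\end{equation}
and stays at $\z$ with the remaining probability.
Given tolerances $\epsilon_k>0$, put
$$
a_k=\epsilon_k^{n/\alpha}\,,\qquad w(\z)=f(\bt)e^{-\rho(\x)}\,.
$$
Written in the variables $(\bt,\epsilon_k^{-1/\alpha}\x)$, the kernel $P_{\epsilon_k}$ becomes a kernel $\hat P_k$ whose moves have the density
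\begin{equation}\label{qhat}
\hat q_k(\z,\z')=a_k\,k(\bt,\bt')f(\epsilon_k^{1/\alpha}\x'|\bt')\min\left(1,\frac{w(\z')}{w(\z)}\right)\,.
\end{equation}
The target is
$$
\hat\pi_0(\z)=C^{-1}f(\zero|\bt)w(\z)\propto f_{post}(\bt|\y)e^{-\rho(\x)}\,,\qquad
C=\int f(\zero|\bt)w(\z)d\z\,,
$$
where $C>0$ just says that the posterior is defined.

If the likelihood in (\ref{qhat}) were evaluated at $\zero$, the flow $\hat\pi_0(\z)\hat q_k(\z,\z')$ would be symmetric in $\z$ and $\z'$, and $\hat\pi_0$ would be invariant.
The error of this replacement tends to zero, and it is multiplied by $a_k$, which is also the order of the mixing rate.
The proof consists in writing this down.

\subsection{The convergence proof}\label{SectProof}

We assume that there are constants $c_1\geq1$, $c_2>0$ and $M<\infty$ such that, for all $\bt,\bt'\in\Theta$:
\begin{enumerate}
\item[(A1)] $f(\bt)\leq c_1f(\bt')$.
\item[(A2)] $k(\bt,\bt')\geq c_2f(\bt')$.
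\item[(A3$'$)] The function $\x\mapsto f(\x|\bt)$ is bounded by $M$ and continuous at $\zero$.
\end{enumerate}
The first two assumptions are those of \cite{aks}.
The third is implied by their (A3), which requires in addition continuous and uniformly bounded partial derivatives.
We write $\|\cdot\|$ for the total variation norm, normalized to be the $L^1$-norm on densities.

\begin{theorem}\label{Thm}
Assume (A1), (A2) and (A3$'$). Let $\epsilon_k\to0$ and $\sum_ka_k=\infty$, the latter being the case under (\ref{power}).
Then, for every initial distribution $\nu_0$,
$$
\|\nu_0\hat P_1\cdots\hat P_k-\hat\pi_0\|\to0\,.
$$
\end{theorem}

{\bf Proof:}
By (A1), the minimum in (\ref{qhat}) is at least $c_1^{-1}e^{-\rho(\x')}$. With (A2) this gives
$$
\hat q_k(\z,\z')\geq m_k(\z'):=\frac{c_2}{c_1}\,a_k\,f(\epsilon_k^{1/\alpha}\x'|\bt')w(\z')\,.
$$
The mass $\gamma_k\leq1$ of $m_k$ satisfies $\gamma_k/a_k\to\gamma:=c_2C/c_1>0$, by dominated convergence.
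On a difference of two distributions, $\hat P_k$ acts in the same way as the non-negative kernel $\hat P_k-m_k$, which has mass $1-\gamma_k$.
Hence, for every distribution $\nu$,
\begin{equation}\label{step}
\|\nu\hat P_k-\hat\pi_0\|\leq(1-\gamma_k)\|\nu-\hat\pi_0\|+r_k\,,\qquad
r_k:=\|\hat\pi_0\hat P_k-\hat\pi_0\|\,.
\end{equation}

The density of $\hat\pi_0\hat P_k-\hat\pi_0$ at $\z'$ is the inflow minus the outflow,
$\int[\hat\pi_0(\z)\hat q_k(\z,\z')-\hat\pi_0(\z')\hat q_k(\z',\z)]d\z$.
Therefore
$$
\frac{Cr_k}{a_k}\leq\iint k(\bt,\bt')\min(w(\z),w(\z'))
\left|f(\zero|\bt)f(\epsilon_k^{1/\alpha}\x'|\bt')-f(\zero|\bt')f(\epsilon_k^{1/\alpha}\x|\bt)\right|d\z\,d\z'.
$$
The integrand tends to zero pointwise, and it is bounded by the integrable function
$c_1M^2f(\bt)k(\bt,\bt')e^{-(\rho(\x)+\rho(\x'))/2}$.
Thus
\begin{equation}\label{defect}
r_k=o(a_k)\,.
\end{equation}

Now let $d_k=\|\nu_0\hat P_1\cdots\hat P_k-\hat\pi_0\|$ and fix $\eta>0$.
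For all large $k$ we have $r_k\leq\eta\gamma_k$, and so, by (\ref{step}),
$$
d_k-\eta\leq(1-\gamma_k)(d_{k-1}-\eta)\,.
$$
Since $\sum_k\gamma_k=\infty$, it follows that $\limsup d_k\leq\eta$. As $\eta$ was arbitrary, $d_k\to0$.
\hfill$\Box$

\medskip
{\bf Remark:}
The conclusion reached in the proof in \cite{aks} is written there as $\|\hat\mu_0\hat P_{0:t}-\hat\pi_0\|_{TV}\to0$, with $\hat P_{0:t}=\hat P_0\cdots\hat P_t$.
It is the case $\nu_0=\hat\mu_0\hat P_0$ of Theorem \ref{Thm}.

\subsection{The change of scale between steps}\label{SectScale}

After $k$ steps, the algorithm has the distribution $\mu_k=\mu_0P_{\epsilon_1}\cdots P_{\epsilon_k}$.
Let $\hat\mu_k$ be the distribution of $(\bt,\epsilon_k^{-1/\alpha}\x)$ under $\mu_k$.
This is the object named in the statement of the theorem in \cite{aks}.
Since $\hat\mu_{k-1}$ and $\hat P_k$ refer to different scales, it obeys
$$
\hat\mu_k=\hat\mu_{k-1}D_k\hat P_k\,,
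$$
where the kernel $D_k$ multiplies $\x$ by $(\epsilon_{k-1}/\epsilon_k)^{1/\alpha}$.
The factors $D_k$ are absent from the product $\hat P_{0:t}$.
Our estimates (\ref{step}) and (\ref{defect}) also decide when they are harmless: the tolerance has to be asymptotically constant over one mixing time $1/a_j$.

\begin{theorem}\label{ThmScale}
Assume (A1), (A2) and (A3$'$), let $\epsilon_k\searrow0$, and put $j^+=j+\lceil1/a_j\rceil$.
Whatever the initial distribution, $\|\hat\mu_k-\hat\pi_0\|\to0$ if and only if
\begin{equation}\label{slow}
\epsilon_{j^+}/\epsilon_j\to1\qquad(j\to\infty)\,.
\end{equation}
In particular, for $\epsilon_k=Ak^{-\beta}$ with $A,\beta>0$, convergence holds if and only if $\beta<\alpha/n$.
\end{theorem}

{\bf Proof:}
Put $\delta_k=\|\hat\mu_k-\hat\pi_0\|$ and $\lambda_k=\hat\mu_{k-1}D_k$.
The density of $\hat\pi_0D_k$ is
$$
\frac{a_k}{a_{k-1}}\,C^{-1}f(\zero|\bt)f(\bt)e^{-\rho(\x)\epsilon_k/\epsilon_{k-1}}
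\geq\frac{a_k}{a_{k-1}}\,\hat\pi_0(\z)\,.
$$
Hence $\|\hat\pi_0D_k-\hat\pi_0\|\leq2(1-a_k/a_{k-1})$, and so
\begin{equation}\label{dilation}
\|\lambda_k-\hat\pi_0\|\leq\delta_{k-1}+2\ln(a_{k-1}/a_k)\,.
\end{equation}

Suppose first that (\ref{slow}) holds, so that $\sum_{i=j+1}^{j^+}a_i\to1$.
Iterating (\ref{step}) and (\ref{dilation}) gives, for $j\leq k\leq j^+$,
$$
\delta_k\leq\delta_j\exp\Bigl(-\sum_{i=j+1}^k\gamma_i\Bigr)+2\ln\frac{a_j}{a_{j^+}}+\sum_{i=j+1}^{j^+}r_i\,.
$$
The last two terms tend to zero as $j\to\infty$, by (\ref{slow}) and (\ref{defect}).
Thus $\delta_{j^+}\leq e^{-\gamma}\delta_j+o(1)$, which forces $\delta_j\to0$ along the sequence $1,1^+,(1^+)^+,\dots$.
For the indices in between we have $\delta_k\leq\delta_j+o(1)$.

Conversely, suppose that $\delta_k\to0$.
In the original variables, let $B=\{\z:\rho(\x)\leq\epsilon_j\}$.
At a step $k>j$, a proposal $\z'$ that would enter or leave $B$ is accepted with probability at most $c_1e^{1-\rho(\x')/\epsilon_j}$.
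Indeed, this bound is at least $1$ if $\z'\in B$, and for a move out of $B$ we have $(\rho(\x')-\rho(\x))/\epsilon_k\geq\rho(\x')/\epsilon_j-1$.
Integrating over the proposal, we find, for all $\z$,
$$
|P_{\epsilon_k}(\z,B)-\mathbf 1_B(\z)|\leq Ka_j\,,\qquad K=c_1M\int e^{1-\rho(\x)}d\x\,.
$$
Express the function inside the modulus in the scaled variables of step $k$.
Its integral against $\lambda_k$ is $\mu_k(B)-\mu_{k-1}(B)$, and its integral against $\hat\pi_0$ is at most $r_k$ in modulus.
Moreover, $\mu_k(B)$ is within $\delta_k$ of $F(\epsilon_j/\epsilon_k)$, where $F(t)=\hat\pi_0(\{\rho\leq t\})$ is strictly increasing for $t\geq0$.
Summing over $k$ we obtain, for $l>j$,
$$
0\leq F(\epsilon_j/\epsilon_l)-F(1)\leq\delta_j+\delta_l+\sum_{k=j+1}^l\bigl(Ka_j\|\lambda_k-\hat\pi_0\|+r_k\bigr)\,.
$$
For $l=j+1$ the right side tends to zero.
Hence $\epsilon_{j+1}/\epsilon_j\to1$, and (\ref{dilation}) yields $\|\lambda_k-\hat\pi_0\|\to0$.
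For $l=j^+$ the sum then consists of $\lceil1/a_j\rceil$ terms that are uniformly $o(a_j)$.
So the right side again tends to zero, which proves (\ref{slow}).

For $\epsilon_k=Ak^{-\beta}$, condition (\ref{slow}) says that $j^+/j\to1$, that is, $\beta n/\alpha<1$.
\hfill$\Box$

\medskip
{\bf Remark:}
The scaling does not affect $\bt$. Under (\ref{slow}), the parameter marginal of the algorithm therefore converges to the posterior in total variation.
Condition (\ref{slow}) is a discrete form of Beurling slow variation of $1/a_j$, see \cite[Sect.~2.11]{bgt}.
Logarithmic bounds such as (\ref{dilation}) for Gibbs distributions at two temperatures are familiar from Simulated Annealing, see \cite{hs}.

\section{Toy examples}\label{SectToys}

The failure at the critical rate can be checked without Theorem \ref{ThmScale}.
In both examples, $n=\alpha=1$, $\Theta=[0,1]$ and $k(\theta,\theta')=1$, and the output is standard normal for every $\theta$, so that the posterior equals the prior.
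The schedule is $\epsilon_k=A/k$ for $k\geq1$.
All assumptions of Theorem 2.1 in \cite{aks} will be satisfied.

\subsection{Example 1}

Take the flat prior and $A=1/5$, and let $B=\{|x|\leq A/j\}$.
Since the normal density is below $1/2$, a proposal falls into $B$ with probability at most $A/j$. Hence
$$
\mu_{2j}(B)-\mu_j(B)\leq A=0.2\,.
$$
If $\hat\mu_k$ converged to $\hat\pi_0$, the left side would tend to $(1-e^{-2})-(1-e^{-1})>0.23$.

\subsection{Example 2}

Even the parameter marginal can be wrong, through the under-representation of the prior that is described for $\epsilon=0$ in \cite[Subsect.~2.1]{aks}.
Let the prior density be $2/3$ on $[0,1/2]$ and $4/3$ on $(1/2,1]$, and let $A=10^{-3}$.
The proposals $(\theta_i,x_i)$, $i\geq1$, are independent and identically distributed, and we start from a further such draw $(\theta_0,x_0)$.
Let $I\in\{0,\dots,k\}$ minimize $|x_i|$ and put $R=|x_I|$.
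Both $I$ and $\theta_I$ are uniformly distributed.

Outside an event of probability $1/20+o(1)$, we have $I\geq k/20$ and $R\leq1/5$.
The tolerances from step $I$ on are then at most $\tau=20A/k$.
The state at time $k$ is $(\theta_I,x_I)$, unless this proposal was rejected in favor of some $i<I$ or replaced by some $i>I$.
Given all proposals, the probability of this happening for a particular $i$ is at most $2e^{-(|x_i|-R)/\tau}$, by (\ref{q}) and the inequality $1-\min(1,t)\leq1/t$.
Given $I$ and $R\leq1/5$, each $|x_i|-R$ with $i\neq I$ has a density on $(0,\infty)$ bounded by $\sqrt{2/\pi}/\Pr(|x_0|>1/5)<1$.
The $k$ competing indices thus contribute a probability of at most $2k\tau=40A$, and
$$
\limsup_{k\to\infty}\mu_k(\{\theta>1/2\})\leq\frac12+\frac1{20}+40A=0.59\,.
$$
The posterior probability of this set is $2/3$.

\section{Conclusions}\label{SectConclusions}

The limit derived in \cite{aks} follows from a single recursion for the distance to the fixed target $\hat\pi_0$.
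The contraction in this recursion is of order $\epsilon_k^{n/\alpha}$, and the symmetry of the Metropolis rule makes the error term smaller than that.
Of the likelihood, only boundedness and continuity at the data are used.

For the distribution of the algorithm itself, the change of scale adds one term to the recursion.
Convergence to $\hat\pi_0$ then holds precisely under (\ref{slow}), which admits every power law slower than $k^{-\alpha/n}$ and excludes that law itself.

\end{document}
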